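# Sampling-Based Probability Intervals for All Box Abstractions, with Asymptotically Optimal Total Width

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear system with additive noise of unknown distribution can be abstracted into an interval Markov decision process (iMDP) from $N$ i.i.d. noise samples. The usual probability intervals are valid only for transitions chosen before the samples are seen. We give explicit intervals that, with confidence $1-\beta$ and for every noise distribution on $\mathbb R^n$, hold for all axis-parallel boxes at once. They therefore cover all actions and all box partitions, including those selected from the data. For fixed $n$ and $\beta$, as $M\to\infty$ and $N/(M\log M)\to\infty$, the widths of the intervals of any $M$ disjoint boxes sum to at most $(1+o(1))\sqrt{8M\log M/N}$. This bound is minimax optimal, including its constant, even among methods that certify only one action on one fixed partition. Our intervals use a second sample count, taken over a neighborhood of the box. In the same regime, intervals that hold for all boxes but use only the count inside the box need at least $n$ times as many samples. Validity holds for every $N$, whereas the gain in width is asymptotic.

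## 1 Introduction

Suppose that a drone must reach a landing zone and avoid obstacles, in a wind known only through recorded samples. Badings et al. (2022) solve such *reach-avoid problems* by partitioning the state space and estimating the probabilities of moving between regions. Their main theorem gives a *probably approximately correct* (PAC) interval for one transition probability, computed from the number of samples that land in the successor region.

A guarantee on the controller requires many intervals to be correct together. A designer may also want to move an action or refine the partition after looking at the samples. A union bound handles the first issue, but only for a list of transitions fixed in advance. Vapnik–Chervonenkis (VC) bounds handle both, at the price of a factor proportional to the dimension in the number of samples. We address the following problem:

> From one set of noise samples, compute intervals that are simultaneously correct for all transitions of all box abstractions, with the smallest possible total width per action.

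**Total width.** When an iMDP is solved, an adversary moves probability mass among the successors of an action. The mass that it can move is at most half the sum of the widths of their intervals. We use this sum to measure conservatism.

**Two counts per region.** Some boxes are hard to certify because a small displacement of their sides produces many different boxes with similar counts. This requires many samples *near* the box, relative to the number inside it. We count these nearby samples and widen the interval accordingly. A packing argument shows that the added width is negligible when summed over any large family of disjoint boxes.

**Contributions.** We assume i.i.d. samples and nothing else about the noise. In (2) and (3), $n$ and $\beta$ are fixed, the number of regions $M$ tends to infinity, and $N/(M\log M)\to\infty$.

1. We give finite-sample intervals that hold for all boxes at once, together with a deterministic bound on their total width (Theorem 1). Both extend to open polytopes with facet normals in a fixed finite set.
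2. We show that the total width is asymptotically the minimax optimum for a single action on a single fixed partition (Theorem 2a).
3. We show that every rule that is valid for all boxes and uses only the count inside the box loses a factor of at least $\sqrt n$ in total width (Theorem 2b).

### Related work

**PAC abstractions.** Theorem 1 of Badings et al. (2022) inverts binomial tails at level $\beta/(2N)$. Its journal version adds a union bound over the distinct transitions (Badings et al. 2023). Meggendorfer, Weininger, and Wienhöft (2024) show that these intervals are a weaker form of the Clopper–Pearson intervals, which use level $\beta/2$. The recent tool DARSY combines Clopper–Pearson intervals with a union bound, and uses a separate batch of samples to select successors (Badings et al. 2026).

**Uniform deviation bounds.** Relative VC inequalities give intervals for all boxes (Anthony and Shawe-Taylor 1993; Li, Long, and Srinivasan 2001; Portier 2026). In their distribution-free form they depend only on the count inside the box, so Theorem 2b applies to them. Lugosi and Nobel (1996) bound the summed error over data-dependent partitions, rather than giving each region its own interval.

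**Multiscale confidence statements.** On the real line, Li et al. (2020) obtain simultaneous intervals with the optimal constant. The closest result to ours is that of Walther and Zhao (2023). For continuous distributions in any dimension, they attain the univariate constant on the rectangles of one prescribed $k$-d tree. We attain it in total width on every large family of disjoint boxes. Scott and Nowak (2006) use region-specific penalties for the cells of dyadic trees.

**Borrowed techniques.** Rounding intervals to a grid proportional to their length is standard for scan statistics (Walther 2010). Lemma 2 uses the iterated maximal inequality of Cairoli (1970). Grouping boxes by their dyadic side lengths, as in Lemma 4, is common in computational geometry. The segments used for Theorem 2b follow the usual construction of many maximal empty boxes (Kaplan et al. 2008; Dumitrescu and Jiang 2013).

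## 2 Foundations and Outline

A *box* is a product of $n$ intervals of $\mathbb R$, each of which may be open, closed, half-open, or unbounded. Logarithms are natural unless a base is shown. Constants in $O(\cdot)$ are universal.

### Linear dynamical systems

The successor of a state $\mathbf x\in\mathbb R^n$ under a control input $\mathbf u$ is
$$\mathbf x'=A\mathbf x+B\mathbf u+\mathbf q+\mathbf w .$$
The deterministic part is known. The noise $\mathbf w$ is drawn independently at every step from an unknown Borel probability measure $P$, which may have atoms. The objective is to reach a goal set within $K$ steps while avoiding a critical set.

**Problem statement.** An *interval rule* maps the samples to an interval $I(C)$ for each set $C$ in some family. The rule is *valid* for that family if, for every $P$, with probability at least $1-\beta$ we have $P(C)\in I(C)$ for all $C$ in the family. Its *total width* on $C_1,\dots,C_M$ is the sum of the lengths of $I(C_1),\dots,I(C_M)$. We seek a rule that is valid for all boxes and has small total width on disjoint boxes.

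### Interval Markov decision processes

An iMDP has an interval in place of each transition probability. We allow lower endpoints equal to zero. Its *robust value* is the largest reach-avoid probability that a policy can guarantee against all transition distributions within the intervals.

Section 3 reduces transition probabilities to probabilities of boxes. Section 4 states our intervals, and Section 5 shows that they are optimal. Proofs are in Appendix A.

## 3 Finite-State Abstraction

We use the construction of Badings et al. (2022) with boxes as regions, and call the result a *box abstraction*.

**States.** The states are boxes $R_1,\dots,R_M$ that partition $\mathbb R^n$, such that the goal and critical sets are unions of regions. The regions may have any sizes and aspect ratios. The exterior of a rectangular workspace is represented by $2n$ absorbing boxes.

**Actions.** Each of finitely many actions has a target point $\mathbf d\in\mathbb R^n$. It is enabled in a region if, from every point of that region, some admissible input gives $A\mathbf x+B\mathbf u+\mathbf q=\mathbf d$. Applying these inputs turns a policy into a controller.

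**Transition probabilities.** The action with target $\mathbf d$ leads to $R_j$ with probability $P(R_j-\mathbf d)$. Its successor probabilities are thus the probabilities of $M$ disjoint boxes.

## 4 Simultaneous Probability Intervals

**Assumption 1.** We observe $N$ i.i.d. samples from $P$, independent of the noise that acts when the controller is executed.

In each coordinate we rank the samples from $1$ to $N$. Ties are broken by independent labels, one per sample, uniform on $[0,1]$.

**Definition 1.** For a box $C=I_1\times\dots\times I_n$, let $N^{\rm in}(C)$ be the number of samples in $C$. Suppose that $N^{\rm in}(C)\ge1$. The samples whose $i$-th coordinate lies in $I_i$ occupy a *block* of $k_i$ consecutive ranks. A sample is *near* $C$ if, for every $i$, its $i$-th rank is within distance $2k_i$ of this block. The number of samples near $C$ is $N^{\rm near}(C)$.

Note that $N^{\rm in}\le N^{\rm near}\le N$.

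### Bounds for all transition probabilities

Fix $\beta\in(0,1)$ and put
$$\Delta=4n\log(2nN)+2\log(30/\beta).$$
For $x\ge0$, let $\tau(x)$ be the solution $t>1$ of
$$t-\log(11t)-2n\log\big(e^2(1+2t/n)\big)=x. \tag{1}$$
The left side is convex, negative at $t=1$, and tends to infinity. Hence $\tau$ is well defined, increasing, and concave. Equation (1) also gives $\tau(x)>4$ and $\tau(x)=O(x+n)$, and substituting the latter back gives
$$\tau(x)=x+O\big(n\log(2+x)\big). \tag{2}$$
The *penalty* of a box with $N^{\rm in}\ge\Delta$ is
$$\Lambda(C)=\log\frac{32nN}{\beta N^{\rm in}}+(2n-1)\log\frac{48nN^{\rm near}}{N^{\rm in}}+(n+2)\log\Big(45\log_2\frac{16N}{N^{\rm in}}\Big). \tag{3}$$

**Theorem 1 (Simultaneous PAC probability intervals).** *For a box $C$ with $N^{\rm in}<\Delta$, let $\underline p=0$ and $\bar p=(2N^{\rm in}+\Delta)/N$. Otherwise, let $\underline p<\bar p$ be the two solutions $p>0$ of*
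$$N^{\rm in}\log\frac{N^{\rm in}}{Np}-N^{\rm in}+Np=\tau\big(\Lambda(C)\big). \tag{4}$$
*Put $I(C)=[\underline p,\bar p]\cap[0,1]$.*

*(a) Under Assumption 1, for every $P$, with probability at least $1-\beta$,*
$$P(C)\in I(C)\quad\text{for all boxes } C\subseteq\mathbb R^n .$$

*(b) There is a universal constant $c$ such that, for every sample and any $M\ge3$ pairwise disjoint boxes, the total width is at most*
$$W_M=\sqrt{\frac{8M}{N}\Big(\log\frac M\beta+c\,n^2\log\log\frac M\beta\Big)}+c\,\frac{M\Delta}{N}. \tag{5}$$

The intervals do not depend on $M$, on the partition, or on the number of actions. Consider the regime
$$n,\beta\text{ fixed},\qquad M\to\infty,\qquad N/(M\log M)\to\infty. \tag{6}$$
Here $\log^2N\le2\log^2M+2\log^2(N/M)=o\big((N/M)\log M\big)$. The last term of (5) is therefore negligible, and
$$W_M=(1+o(1))\sqrt{8M\log M/N}.$$

### Practical use of Theorem 1

Once the ranks are known, both counts of a box take $O(nN)$ operations. Equations (1) and (4) can be solved by bisection. Assigning $I(R_j-\mathbf d)$ to each transition gives the following guarantee.

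**Corollary 1.** *Under Assumption 1, with probability at least $1-\beta$, the following holds for all box abstractions at once. Let the abstraction have $M\ge3$ regions, let $v$ be the robust value of its iMDP, and let $v^*$ be its optimal value under the exact transition probabilities. Then the controller of a robust optimal policy succeeds with probability at least $v$, and $v\ge v^*-KW_M/2$.*

One may thus search over partitions and target points, using the same samples, and keep the abstraction with the best certificate. If $N$ grows along a fixed schedule, it suffices to use $\beta/(z(z+1))$ in iteration $z\ge1$.

**Corollary 2.** *Fix a finite set of facet normals in $\mathbb R^n$. There is an integer $m$, depending only on this set, and an interval rule for the bounded open convex polytopes with these normals, for which (a) and (b) hold with $m$ in place of $n$.*

If hyperplanes have probability zero, the same intervals apply to the closures of these polytopes.

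## 5 Optimality and Comparison

We call a rule *count-only* if, for given $n$, $N$, and $\beta$, the interval $I(C)$ is a function of $N^{\rm in}(C)$.

**Theorem 2 (Lower bounds).** *Consider regime (6) under Assumption 1. For each $M$, fix nonempty disjoint boxes $C_1,\dots,C_M$.*

*(a) For every rule that is valid for $\{C_1,\dots,C_M\}$, possibly randomized, there is a distribution under which its total width is at least $(1-o(1))\sqrt{8M\log M/N}$, with probability at least $1-\beta-o(1)$.*

*(b) Let a count-only rule be valid for all boxes. If $P(C_j)=1/M$ for all $j$, then its total width is at least $(1-o(1))\sqrt{8nM\log M/N}$, with probability $1-o(1)$.*

**Leading terms.** The table considers $M$ equally likely successors in regime (6) and writes the total width as $(1+o(1))\sqrt{8M\ell/N}$. The first two rows follow from the binomial estimate (9) in the appendix. The second assumes $\log T=o(N/M)$.

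| Intervals | Confidence $1-\beta$ is guaranteed for | $\ell$ |
|---|---|---|
| Badings et al. (2022) | one transition | $\log N$ |
| Clopper–Pearson with a union bound | $T\ge M$ transitions fixed in advance | $\log T$ |
| Any valid count-only rule | all boxes | at least $n\log M$ |
| **Theorem 1** | **all boxes** | **at most** $\log M$ |

By Theorem 2a, no valid rule improves on the last row for all distributions.

**Moderate sizes.** The lower-order terms are large. For $n=2$, $N=10^6$, $\beta=0.01$, $N^{\rm in}=1000$, and $N^{\rm near}=25{,}000$, the threshold in (4) is about $98$, whereas $\log(2N/\beta)\approx19$. At this size, Clopper–Pearson intervals are narrower on an abstraction fixed in advance. The two rules can be intersected after giving each half of $\beta$.

## 6 Concluding Remarks and Future Work

In regime (6), certifying all box abstractions costs, to first order, the same worst-case total width as certifying one action on one partition. In dimension $n\ge2$, this cannot be achieved from the count inside a region alone.

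**Lower-order terms.** We do not know whether the term $n^2\log\log(M/\beta)$ in (5) is necessary. Reducing it, together with the constants in (3), would matter in applications.

**Other regions and uncertainty sets.** Our results do not cover polytopes with unrestricted normals. The lower bounds concern intervals, and do not apply to uncertainty sets that couple successors, such as $\ell_1$ balls.

## A Proofs

We first reduce to uniform marginals and prove four lemmas. Throughout, $h(\theta)=\theta\log\theta-\theta+1$. This function decreases from $1$ to $0$ on $[0,1]$ and increases on $[1,\infty)$. The left side of (4) equals $Np\,h\big(N^{\rm in}/(Np)\big)$.

**Uniform marginals.** Let $F_i$ be the distribution function of the $i$-th noise coordinate. For a sample $\mathbf w$ with label $\xi$, put
$$V_i=F_i(w_i-)+\xi\big(F_i(w_i)-F_i(w_i-)\big).$$
Then $V_i$ is uniform on $[0,1]$, and $w_i=F_i^{-1}(V_i)$ almost surely (Rüschendorf 2009). The quantile functions $F_i^{-1}$ are monotone, so the preimage of a box is a box with the same probability. Almost surely, all ranks and counts are unchanged. In Lemma 1 and in the proof of Theorem 1a, we may therefore assume that $P$ lives on $[0,1]^n$ and has uniform marginals.

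**Lemma 1.** *With probability at least $1-\beta/2$, every box satisfies*
$$N^{\rm in}(C)\le2NP(C)+\Delta/2\quad\text{and}\quad NP(C)\le2N^{\rm in}(C)+\Delta. \tag{7}$$

*Proof.* Put $y=\Delta/2-2\ge2n\log(2nN)+\log(4/\beta)$. A binomial variable $S$ with mean $\mu$ satisfies $\mathbb Ee^{\pm S}\le\exp((e^{\pm1}-1)\mu)$. By Markov's inequality, each of the events $S>2\mu+y$ and $S<\mu/2-y$ has probability at most $e^{-y}$.

Apply this to the at most $(2nN)^{2n}$ boxes of the grid with mesh $1/(2nN)$. The total failure probability is at most $\beta/2$. Almost surely, no sample lies on a grid hyperplane. Rounding any box outward or inward to the grid changes its probability by at most $1/N$, which gives (7). ∎

**Boxes inside one container.** For $\theta>0$, define
$$L_\theta(C)=\theta^{N^{\rm in}(C)}e^{-(\theta-1)NP(C)} .$$

**Lemma 2.** *For a box $D$ with $P(D)>0$ and for $\theta\ne1$,*
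$$\mathbb E\sup_{C\subseteq D}L_\theta(C)\le2\Big[e^2\Big(1+\frac{NP(D)h(\theta)}{2n}\Big)\Big]^{2n},$$
*where the supremum is over boxes.*

*Proof.* The indicator of any box in $D$ is a pointwise limit of indicators of sets $C'\cap D$, with $C'$ a closed rational box. So it suffices to consider these countably many sets.

Replace the $N$ samples by a Poisson$(N)$ number of samples, keeping $N$ in the exponential factor. Adding samples cannot decrease the supremum if $\theta>1$, and cannot increase it if $\theta<1$. The integer $N$ is a median of Poisson$(N)$ (Choi 1994). Hence the original expectation is at most twice the new one. The samples now form a Poisson process with intensity $NP$.

Let $r=1+\eta$ with $\eta>0$, and put $\lambda=\theta^{1/r}$. The variables $L_\lambda$ of disjoint sets are independent, have mean one, and multiply under unions. Conditioning $L_\lambda(G)$ on the points in a half-space $H$ thus gives $L_\lambda(G\cap H)$. So $L_\lambda(C'\cap D)$ is obtained from $L_\lambda(D)$ by $2n$ successive conditional expectations, one for each side of $C'$.

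For each side, the half-spaces are nested. By Doob's inequality, the associated maximal operator has norm at most $r/(r-1)$ on $L^r$. Applying the $2n$ maximal operators in turn gives, with $\mu=NP(D)$,
$$\mathbb E\sup_CL_\lambda(C)^r\le(1+1/\eta)^{2nr}\,\mathbb EL_\lambda(D)^r=(1+1/\eta)^{2nr}e^{\mu(\theta-1-r(\lambda-1))}.$$

The derivative of $u\mapsto(\theta^u-1)/u$ is $h(\theta^u)/u^2$, which lies in $[0,h(\theta)/u^2]$ for $0<u\le1$. Integrating over $[1/r,1]$ yields
$$0\le\theta-1-r(\lambda-1)\le\eta h(\theta).$$
The left inequality shows that $L_\theta\le L_\lambda^r$. Since $(1+1/\eta)^r\le e(1+1/\eta)$, the Poisson expectation of $\sup_CL_\theta(C)$ is at most $[e(1+1/\eta)]^{2n}e^{\eta\mu h(\theta)}$. Take $\eta=2n/(\mu h(\theta))$. ∎

**Lemma 3.** *Let $\rho>0$ and $x\ge0$, and let $D$ be a box with $P(D)\le4\rho$. With probability at least $1-e^{-x}$, every box $C\subseteq D$ with $p=P(C)\in(\rho,2\rho]$ satisfies*
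$$Np\,h\big(N^{\rm in}(C)/(Np)\big)\le\tau(x).$$

*Proof.* We may assume that $P(D)>\rho$. Let $t=\tau(x)>4$, and let $\pi_s=2\rho e^{-s/t}$ for the integers $0\le s<t\log2$. There are at most $t$ such values, and all exceed $\rho$. Let $\Theta$ be the set of all positive solutions of the equations $N\pi_sh(\theta)=t$. Then $|\Theta|\le2t$, and $NP(D)h(\theta)\le4t$ for $\theta\in\Theta$.

Suppose that $C$ violates the claim, and put $z=N^{\rm in}(C)/(Np)$. Choose $s$ with $\pi_se^{-1/t}<p\le\pi_s$. Then $h(z)>t/(N\pi_s)$, so some $\theta$ strictly between $1$ and $z$ solves $N\pi_sh(\theta)=t$. As $(z-\theta)\log\theta\ge0$,
$$\log L_\theta(C)=Np\,(z\log\theta-\theta+1)\ge Np\,h(\theta)\ge te^{-1/t}\ge t-1.$$
By Lemma 2, Markov's inequality, and a union bound over $\Theta$, a violation has probability at most
$$4e\,t\,[e^2(1+2t/n)]^{2n}e^{-t}.$$
Since $4e<11$, this is at most $e^{-x}$ by (1). ∎

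**Neighborhoods of disjoint boxes.** The next lemma is deterministic.

**Lemma 4.** *Let $M\ge3$. Any pairwise disjoint boxes $C_j$ with $N^{\rm in}(C_j)\ge N/M^2$ satisfy*
$$\sum_jN^{\rm near}(C_j)\le N\big(24\log_2(2M)\big)^n .$$

*Proof.* Associate with each box the product of its rank blocks, a subset of $\mathbb Z^n$. Two disjoint nonempty boxes have disjoint sides in some coordinate, so these products are pairwise disjoint.

The *type* of a box is the integer vector $(s_1,\dots,s_n)$ with $2^{s_i}\le k_i<2^{s_i+1}$. Since $N/M^2\le k_i\le N$, there are at most $(2\log_2(2M))^n$ types.

Fix a sample and a type. If the sample is near a box of this type, every rank in the $i$-th block is at distance less than $3k_i<6\cdot2^{s_i}$ from the $i$-th rank of the sample. The products of all such boxes therefore lie in one set of at most $12^n\prod_i2^{s_i}$ lattice points. Each product has at least $\prod_i2^{s_i}$ points, so there are at most $12^n$ of them. Summing over types and samples proves the lemma. ∎

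### Proof of Theorem 1

**Containers.** We define a family of containers that depends on $P$ but not on the samples. For each level $a=0,1,2,\dots$, put $\rho=2^{-a-1}$.

An *envelope* of level $a$ is a closed box $U\subseteq[0,1]^n$ with $P(U)>\rho$, each of whose sides consists of at most nine consecutive cells of a grid with mesh in $\{2^{-2},\dots,2^{-a-3}\}$. The mesh may differ between sides. For each mesh, almost every point of $[0,1]$ lies in at most $1+\dots+9=45$ such sides. Hence
$$\sum_UP(U)\le\Omega_a:=(45(a+2))^n .$$

Let $g=\lceil nP(U)/\rho\rceil$, so that $g\le2nP(U)/\rho$. Along each axis, cut $U$ into $g$ closed slabs of equal probability, which is at most $\rho/n$. Choosing a run of consecutive slabs along each axis and intersecting the runs gives at most $g^{2n}$ boxes. Those of probability at most $4\rho$ are the *containers* of $U$.

Every box $C\subseteq U$ with $P(C)\le2\rho$ lies in a container. Indeed, rounding $C$ outward adds only points from at most $2n$ slabs, and hence adds probability at most $2\rho$.

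**Confidence budget.** Apply Lemma 3 to each container of each envelope $U$ of level $a$, with $x=x_{a,U}$ defined by
$$e^{-x_{a,U}}=\frac\beta2\cdot\frac1{(a+1)(a+2)}\cdot\frac{P(U)}{\Omega_a}\cdot g^{-2n}.$$
Summed over containers, envelopes, and levels, these failure probabilities total at most $\beta/2$. So with probability at least $1-\beta$, all these conclusions of Lemma 3 hold together with (7). We work on this event. The bound on $g$ gives
$$x_{a,U}\le\log\frac{4n}{\beta\rho}+(2n-1)\log\frac{2nP(U)}\rho+(n+2)\log\big(45(a+2)\big). \tag{8}$$

**Coverage.** Let $C\subseteq[0,1]^n$ be a box, and write $k=N^{\rm in}(C)$ and $p=P(C)$. If $k<\Delta$, then $p\in I(C)$ by (7).

Now let $k\ge\Delta$. Then (7) gives $p\ge k/(4N)$. Choose the level $a$ with $\rho<p\le2\rho$. It satisfies
$$1/\rho\le8N/k,\qquad a+2=\log_2(2/\rho)\le\log_2(16N/k).$$

The marginals are uniform, so the $i$-th side of $C$ has length $\lambda_i\ge p>\rho$. Round this side outward to the dyadic grid with mesh $\varepsilon_i\in(\lambda_i/8,\lambda_i/4]$. This mesh lies in $\{2^{-2},\dots,2^{-a-3}\}$, and the rounded side is shorter than $10\varepsilon_i$. We thus obtain an envelope $U\supseteq C$ of level $a$.

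We claim that every sample in $U$ is near $C$. Apply (7) to boxes that restrict only the $i$-th coordinate. First, $N\lambda_i\le2k_i+\Delta$. Second, each of the two intervals added to the $i$-th side contains the $i$-th coordinate of at most
$$2N\varepsilon_i+\Delta/2\le N\lambda_i/2+\Delta/2\le k_i+\Delta\le2k_i$$
samples. Their ranks immediately precede or follow the $i$-th block, which proves the claim.

Applying (7) to $U$ now gives
$$NP(U)\le2N^{\rm near}(C)+\Delta\le3N^{\rm near}(C).$$
Substituting the bounds on $1/\rho$, $a+2$, and $P(U)$ into (8) yields $x_{a,U}\le\Lambda(C)$. Since $C$ lies in a container of $U$,
$$Np\,h\big(k/(Np)\big)\le\tau(x_{a,U})\le\tau(\Lambda(C)).$$
The left side is convex in $p$, so $p$ lies between the two solutions of (4). This proves (a).

**Total width.** Each box with $N^{\rm in}<\Delta$ contributes at most $3\Delta/N$. For the other boxes, write $f_j=N^{\rm in}(C_j)/N$, $\Lambda_j=\Lambda(C_j)$, and $t_j=\tau(\Lambda_j)$. All sums below run over these boxes. We have $\sum_jf_j\le1$, and (3) gives $t_j=O(\Delta)$.

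Taylor's theorem gives $f\log(f/p)-f+p\ge(f-p)^2/(2\max\{f,p\})$. Hence $I(C_j)$ has length at most $\sqrt{8f_jt_j/N}+2t_j/N$. By the Cauchy–Schwarz inequality, the total width is at most
$$\sqrt{\frac{8M}N\sum_jf_jt_j}+O\Big(\frac{M\Delta}N\Big).$$

For any nonnegative concave $\psi$ on $[0,\infty)$, Jensen's inequality gives $\sum_jf_j\psi(y_j)\le\psi(\sum_jf_jy_j)$, by placing the missing weight at zero. With $\psi(y)=\log(1+y)$, we obtain
$$\sum_jf_j\log\frac1{f_j}\le\log(1+M),\qquad\sum_jf_j\log\Big(1+\log\frac1{f_j}\Big)\le\log\big(1+\log(1+M)\big).$$
These inequalities control the first and third terms of (3).

For the second term, the same choice of $\psi$ and Lemma 4 give
$$\sum_{f_j\ge M^{-2}}f_j\log\frac{N^{\rm near}(C_j)}{N^{\rm in}(C_j)}\le\log\Big(1+\big(24\log_2(2M)\big)^n\Big).$$
A box with $f_j<M^{-2}$ contributes at most $f_j\log(1/f_j)\le\sqrt{f_j}<1/M$, so these boxes add at most $1$ in total. Altogether,
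$$\sum_jf_j\Lambda_j\le\log(M/\beta)+O(n^2\log\log M).$$
Finally, Jensen's inequality with $\psi=\tau$, followed by (2), gives
$$\sum_jf_jt_j\le\log(M/\beta)+O\big(n^2\log\log(M/\beta)\big).$$
This proves (b). ∎

### Proofs of the corollaries

**Corollary 1.** On the event of Theorem 1a, the exact transition probabilities of every box abstraction lie in their intervals. Under the controller of a policy, the sequence of visited regions has the law of the exact MDP under that policy. The controller therefore succeeds with probability at least $v$.

By Theorem 1b, two distributions within the intervals of one action differ by at most $W_M$ in $\ell_1$ norm. Their expectations of a $[0,1]$-valued function then differ by at most $W_M/2$. Induction over the $K$ Bellman steps gives $v\ge v^*-KW_M/2$. ∎

**Corollary 2.** The case $n=1$ is Theorem 1, so let $n\ge2$. Each edge of an admissible polytope is orthogonal to $n-1$ independent facet normals, so only finitely many edge directions occur. Let $g_1,\dots,g_m$ be the linear forms given by the facet normals and by the normals of all hyperplanes spanned by these edge directions.

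Assign to an admissible open polytope $Q$ the box $\prod_ig_i(Q)\subseteq\mathbb R^m$. The preimage of this box under $g=(g_1,\dots,g_m)$ is $Q$, because the facet normals are among the $g_i$.

Let $Q$ and $Q'$ be disjoint. The open polytope $Q-Q'$ does not contain the origin, so the origin violates one of its strict facet inequalities. Each facet of $Q-Q'$ is parallel to $n-1$ independent edge directions of $Q$ and $Q'$. Hence $g_i(Q)\cap g_i(Q')=\varnothing$ for some $i$, and the assigned boxes are disjoint. Now apply Theorem 1 to the images of the samples under $g$. ∎

### Proof of Theorem 2

We use two standard facts. The first is the binomial moderate deviation estimate, a consequence of Stirling's formula. If $u\to0$, $z\to\infty$, and $z=o(\sqrt{Nu})$, then
$$\Pr\big\{\pm(\mathrm{Bin}(N,u)-Nu)\ge z\sqrt{Nu}\big\}=e^{-(1+o(1))z^2/2}. \tag{9}$$
The second is that multinomial vectors, and Dirichlet vectors with parameters at least one, are negatively associated (Joag-Dev and Proschan 1983). For such a vector $Y$ and any index set $J$, this implies
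$$\Pr\{Y_j\le y_j\text{ for all }j\in J\}\le\prod_{j\in J}\Pr\{Y_j\le y_j\}, \tag{10}$$
and the same bound for the events $Y_j\ge y_j$. Fix $\epsilon\in(0,1)$.

**Arbitrary rules.** Choose one point in each $C_j$. Draw their probabilities $(p_1,\dots,p_M)$ from the Dirichlet distribution with all parameters equal to $\alpha=\lceil\sqrt{N/M}\rceil$. Given the samples, the posterior is Dirichlet with parameters $s_j=\alpha+N^{\rm in}(C_j)$. Their sum is $S=N+\alpha M=(1+o(1))N$.

Each count has mean $N/M$ and variance at most $N/M+N^2/(\alpha M^2)=o(N^2/M^2)$. By the inequalities of Chebyshev and Markov, with probability $1-o(1)$ all but $o(M)$ indices satisfy $s_j=(1+o(1))N/M$, uniformly. Call these indices *typical*.

Put $\delta=(1-\epsilon)\sqrt{2\log M/(MN)}$. The posterior marginal of $p_j$ is a beta distribution, with
$$\Pr\{p_j\le u\}=\Pr\{\mathrm{Bin}(S-1,u)\ge s_j\}.$$
By (9), for typical $j$, each of the events $p_j>s_j/S+\delta$ and $p_j<s_j/S-\delta$ has posterior probability $M^{-(1-\epsilon)^2+o(1)}$.

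Suppose that the total width is below $(1-\epsilon)2\delta M$. Then at least $\epsilon M$ intervals are shorter than $2\delta$. When all but $o(M)$ indices are typical, at least $\epsilon M/2$ of these intervals have typical indices. Each of them has either its upper endpoint below $s_j/S+\delta$ or its lower endpoint above $s_j/S-\delta$, so at least $\epsilon M/4$ are of the same kind. By (10), the posterior probability that all intervals are correct is at most
$$\exp\Big(-\frac\epsilon4M^{1-(1-\epsilon)^2-o(1)}\Big)=o(1).$$

By validity, all intervals are correct with probability at least $1-\beta$ on average over the prior. The total width is therefore at least
$$(1-\epsilon)2\delta M=(1-\epsilon)^2\sqrt{8M\log M/N}$$
with probability at least $1-\beta-o(1)$ on average, and hence for some fixed distribution. Letting $\epsilon$ tend to zero sufficiently slowly proves (a).

**Count-only rules.** Write $[l(k),u(k)]$ for the interval assigned to count $k$. Let $k\in[N/(2M),2N/M]$ be any integer, and put
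$$p_\pm=\big(k\pm(1-\epsilon)\sqrt{2nk\log M}\big)/N .$$
We show that $l(k)\le p_-$ and $u(k)\ge p_+$ for large $M$, uniformly in $k$.

For $n\ge2$, define $n$ segments $\sigma_i(v)$, $v\in[0,1]$. Coordinate $i$ of $\sigma_i(v)$ is $1+v$, coordinate $i+1$ (modulo $n$) is $v-2$, and all other coordinates are zero. Given intervals $[v_i,v_i']\subseteq[0,1]$, consider the closed box with upper endpoint $1+v_i'$ in coordinate $i$ and lower endpoint $v_i-2$ in coordinate $i+1$, for every $i$. This box meets segment $i$ exactly in $\sigma_i([v_i,v_i'])$. So a box can select arbitrary subsegments, one from each segment. For $n=1$, the single segment $[0,1]$ has the same property. Let the noise be uniform on the union of the segments.

Each segment contains $\lfloor1/p_-\rfloor\ge M/3$ non-overlapping pieces of probability $p_-/n$. By (9), a piece contains at least $k/n$ samples with probability $M^{-(1-\epsilon)^2+o(1)}$. By (10), with probability $1-o(1)$ every segment has such a piece. The box that selects these pieces has probability $p_-$ and contains at least $k$ samples.

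The samples are almost surely distinct, so we can shrink the subsegments until the box contains exactly $k$ samples. For large $M$, with positive probability such a box exists and all intervals are correct. Thus $l(k)\le p_-$.

For the upper endpoint, use pieces of probability $p_+/n$ that contain at most $k/n$ samples, and enlarge the subsegments until the box contains exactly $k$ samples. The same argument gives $u(k)\ge p_+$. Consequently,
$$u(k)-l(k)\ge(1-\epsilon)\sqrt{8nk\log M}\,/N .$$

Finally, let $P(C_j)=1/M$ for all $j$. By the Chernoff bound and (6), with probability $1-o(1)$ all $M$ counts equal $(1+o(1))N/M$. Summing the last display over $j$ and letting $\epsilon$ tend to zero sufficiently slowly proves (b). ∎
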